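# The sharp curvature-dimension condition for the Sinkhorn generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srinivasan and Slotine attached a nonlocal Markov generator to each coupling along the Sinkhorn flow. They derived a logarithmic Sobolev inequality from a condition $\Gamma_2\ge\lambda\Gamma$ and a third-moment bound, and asked what the first condition means for the marginals. For the quadratic cost, we determine how far it can hold. It never holds for all test functions with $\lambda>0$, and along an explicit Gaussian flow it fails at every time for the chemical potential itself. It does hold with $\lambda=0$ whenever both marginals of the coupling are log-concave, in every dimension and at every temperature. This is a positive-temperature counterpart of Kolesnikov's theorem on Hessian metrics. For strongly log-concave marginals we find exactly which curvature-dimension conditions are guaranteed. Positive curvature requires a negative dimension, and the best constant is strictly smaller than the Gaussian one. Finally, at the start of the flow the curvature can be arbitrarily close to the universal minimum $-1$, even for smooth, strongly log-concave data.

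## 1. Introduction

How much of the relaxation of a Markov process can be read off from the convexity of its potential? For the Langevin generator $\Delta-\nabla V\cdot\nabla$, Bakry and Émery [1, 2] showed that $\nabla^2V\succeq\lambda I$ is equivalent to the pointwise inequality

$$\Gamma_2(f)\ge\lambda\Gamma(f)\qquad\text{for all } f, \tag{1}$$

which for $\lambda>0$ implies a logarithmic Sobolev inequality (LSI).

The same question arises in entropic optimal transport. A coupling $\pi$ defines a Markov operator $S$, which resamples $X$ given $Y$ and then $Y$ given $X$, and hence a jump generator $-L=S-I$. Srinivasan and Slotine [3] showed that the Dirichlet form of $L$ gives the entropy production of the Sinkhorn flow [4]. Their Theorem 3 obtains an LSI from a third-moment condition together with (1), imposed with $\lambda>0$ on the chemical potential of the flow. They suggest studying $L$ with the test function decoupled from $\pi$, and they leave open the meaning of the curvature condition in terms of the marginals ([3], §5).

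The zero-temperature theory suggests an answer. Kolesnikov [5] proved that the Hessian metric of the optimal map between smooth log-concave measures has a nonnegative Bakry–Émery tensor. If the measures are $\alpha$- and $\beta$-log-concave, his Theorem 4.3 gives the lower bound $\sqrt{\alpha\beta}$. The associated mirror Langevin diffusion describes entropic couplings at small temperature $\varepsilon$ [6, 7]. One might therefore expect (1) for $L$ with $\lambda\approx\varepsilon\sqrt{\alpha\beta}$.

At fixed temperature, log-concavity is known to give Hessian bounds for the potentials [8], strong concavity of the dual problem [9, 10], and exponential convergence of the algorithm [10, 11]. Gibbs samplers of the same type as $S$ are analyzed in $L^2$ in [12, 13]. For the pointwise inequality (1), however, we know of no earlier bound for $L$ under log-concavity beyond $\lambda=-1$, which holds for every Markov kernel (see [14] for graphs). Kolesnikov's proof differentiates the Monge–Ampère equation and relies on a chain rule, which a jump generator lacks.

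We show that the expected inequality is false, and we find its sharp replacement. Put $a=\varepsilon\sqrt{\alpha\beta}$. Every entropic optimal plan between an $\alpha$- and a $\beta$-log-concave marginal satisfies

$$\Gamma_2(f)\ge\lambda\Gamma(f)+\frac1N(Lf)^2 \tag{2}$$

if and only if $\lambda\le\Lambda(a)$ and $1/N\le-\lambda/2$. The function $\Lambda$ is explicit and independent of the dimension. It satisfies $\Lambda(a)\sim a$ as $a\to0$, in agreement with Kolesnikov's constant.

The results come in three parts. Section 3.1 shows that (1) with $\lambda>0$ is impossible. Section 3.2 proves (2). It starts from the pairing of the Brascamp–Lieb and Cramér–Rao inequalities, used for entropic potentials by Chewi and Pooladian [8] and closely related to the Prékopa–Leindler argument of [9, 10]. The new ingredient is a three-term inequality for the martingale increments of the Gibbs sampler. Section 3.3 constructs couplings that asymptotically saturate this inequality. Two applications follow in Section 4.

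## 2. Background

### 2.1. Entropic optimal transport

Let $X=Y=\mathbb R^d$, $c(x,y)=\frac12|x-y|^2$ and $\varepsilon>0$. We also write $X,Y$ for the coordinate random variables. Let $\mu,\nu$ be positive probability densities with finite second moments. The minimizer $\pi_*$ of $\mathbb E_\pi[c]+\varepsilon H(\pi|\mu\otimes\nu)$ over their couplings is the unique coupling of the form

$$\pi(x,y)=\exp\big(\langle x,y\rangle/\varepsilon-F(x)-G(y)\big) \tag{3}$$

with $F,G$ real-valued and measurable (Theorem 2.1, [15]). We call any probability density of the form (3) a *Gibbs coupling*, and write $\pi^X,\pi^Y$ for its marginals.

### 2.2. The Sinkhorn flow

The flow [3, 4] is

$$\pi_t(x,y)=\mu(x)\frac{e^{h_t(y)-c(x,y)/\varepsilon}\nu(y)}{\int e^{h_t(y')-c(x,y')/\varepsilon}\nu(y')\,dy'},\qquad \partial_th_t=-u_t,\qquad h_0=0, \tag{4}$$

where $u_t=\log(\pi_t^Y/\nu)$ is the *chemical potential*. Each $\pi_t$ is a Gibbs coupling with left marginal $\mu$. We use (4) only at $t=0$ and for one explicit solution.

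### 2.3. Notation

For a Gibbs coupling, set

$$\varphi(x)=\log\int e^{\langle x,y\rangle/\varepsilon-G(y)}dy,\qquad \psi(y)=\log\int e^{\langle x,y\rangle/\varepsilon-F(x)}dx.$$

These functions are convex and finite almost everywhere, hence finite everywhere. As log-Laplace transforms they are then smooth. The marginals are $\pi^X=e^{\varphi-F}$ and $\pi^Y=e^{\psi-G}$. The conditional laws are defined at every point by

$$Q(x,dy)=e^{\langle x,y\rangle/\varepsilon-\varphi(x)-G(y)}dy,\qquad P(y,dx)=e^{\langle x,y\rangle/\varepsilon-\psi(y)-F(x)}dx.$$

As operators, $P$ and $Q$ send bounded measurable functions to bounded smooth ones. Following [3], put $S=PQ$ and $L=I-S$. The operator $S$ is reversible with respect to $\pi^Y$. We write

$$\mathcal V(f,g)=S(fg)-Sf\,Sg,\qquad \mathcal V(f)=\mathcal V(f,f).$$

Finally, $Z_0,Z_1,\dots$ is the Markov chain that starts in $Y$ and uses the kernels $P,Q,P,Q,\dots$ in turn. Thus $(Z_{2k})$ has kernel $S$.

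### 2.4. Definitions

**Definition 2.1** (Curvature). As in [3], let

$$\Gamma(f,g)=\tfrac12[-L(fg)+fLg+gLf],\qquad \Gamma(f)=\Gamma(f,f),\qquad \Gamma_2(f)=-\tfrac12L\Gamma(f)+\Gamma(f,Lf).$$

For $\lambda\in\mathbb R$ and $N\in(-\infty,\infty]\setminus\{0\}$, the coupling satisfies $\mathrm{CD}(\lambda,N)$ if (2) holds at every point for every bounded continuous $f$. Its *curvature* $K(\pi)$ is the supremum of the $\lambda$ for which $\mathrm{CD}(\lambda,\infty)$ holds.

**Definition 2.2** (Log-concave couplings). For $\alpha\ge0$, a positive density $e^{-U}$ is *$\alpha$-log-concave* if $U-\frac\alpha2|\cdot|^2$ is convex. Let $\mathcal G_d(\alpha,\beta,\varepsilon)$ be the set of Gibbs couplings with $\pi^X$ $\alpha$-log-concave and $\pi^Y$ $\beta$-log-concave. These are exactly the entropic optimal plans between such marginals.

**Definition 2.3** (The sharp constant). For $a>0$, let

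$$\Phi(p)=\frac{1-p}{1-p+a^2},\qquad J(p_1,p_2,p_3)=\frac{(1+p_1)p_2p_3}{1+p_3},$$

$$\kappa(a)=\max_{0\le p\le\Phi(0)}J\big(\Phi(\Phi(p)),\Phi(p),p\big),\qquad \Lambda(a)=\frac{1-\kappa(a)}{1+\kappa(a)}. \tag{5}$$

Set $\kappa(0)=1$ and $\Lambda(0)=0$. We write $r\in(0,1)$ for the fixed point of $\Phi$, so that $(1-r)^2=a^2r$.

### 2.5. Assumptions

The cost is quadratic throughout. As in [3], all densities are positive on $\mathbb R^d$. No smoothness is assumed.

The dilation $(X,Y)\mapsto(sX,s'Y)$ changes $(\alpha,\beta,\varepsilon)$ into $(\alpha/s^2,\beta/s'^2,ss'\varepsilon)$. It preserves $a=\varepsilon\sqrt{\alpha\beta}$ and every condition $\mathrm{CD}(\lambda,N)$. **In all proofs we therefore take $\varepsilon=1$, and $\alpha=\beta=a$ when $a>0$.** Differentiation under the integral then gives, for bounded $f$,

$$\nabla^2\psi(y)=\operatorname{Cov}_{P(y,\cdot)}(X)\succ0,\qquad \nabla Pf(y)=\operatorname{Cov}_{P(y,\cdot)}(f,X), \tag{6}$$

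and likewise for $\varphi$ and $Q$.

## 3. Results

### 3.1. An obstruction to positive curvature

We begin with a Bochner formula valid for any Markov kernel. Its second form is the standard expression for $\Gamma_2$ on graphs [14].

**Lemma 1** (Bochner formula). *For bounded $f$, and with $Z_0=y$,*

$$2\Gamma(f)=\mathcal V(f)+(Lf)^2=\mathbb E\big(f(Z_2)-f(y)\big)^2, \tag{7}$$

$$4\Gamma_2(f)=(L^2f)^2+2\mathcal V(Lf)+\big[S\mathcal V(f)-\mathcal V(Sf)\big], \tag{8}$$

$$4\Gamma_2(f)=\mathbb E\big(f(Z_4)-2f(Z_2)+f(y)\big)^2-2\operatorname{Var}f(Z_2). \tag{9}$$

*In particular, $K(\pi)\ge-1$.*

*Proof.* Expanding the definition gives $2\Gamma(f,g)=\mathcal V(f,g)+Lf\,Lg$, hence (7) and

$$4\Gamma_2(f)=S\mathcal V(f)-\mathcal V(f)+S((Lf)^2)-(Lf)^2+2\mathcal V(f,Lf)+2Lf\,L^2f.$$

Substitute $S((Lf)^2)=\mathcal V(Lf)+(Lf-L^2f)^2$ and $2\mathcal V(f,Lf)-\mathcal V(f)=\mathcal V(Lf)-\mathcal V(Sf)$ to obtain (8).

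By conditioning on $Z_2$, the expectation in (9) equals $(L^2f)^2+S\mathcal V(f)+\mathcal V(2f-Sf)$. The parallelogram law gives $\mathcal V(2f-Sf)+\mathcal V(Sf)=2\mathcal V(f)+2\mathcal V(Lf)$, so (9) follows from (8). Finally, (9) gives $\Gamma_2\ge-\frac12\mathcal V\ge-\Gamma$. ∎

On graphs of bounded degree, positive curvature bounds the diameter [16, 17]. We adapt the semigroup argument of Liu, Münch and Peyerimhoff [17]. The kernel $S$ connects every pair of points, so in place of infinite diameter we use the fact that $S$ preserves decay at infinity.

**Theorem 1** (No positive curvature). *Every Gibbs coupling has $K(\pi)\le0$. More generally, if $\mathrm{CD}(\lambda,N)$ holds with $\lambda>0$, then $1/N\le-\lambda/2$.*

*Proof.* Let $C_0$ be the space of continuous functions vanishing at infinity. For $M>0$ and $y\ne0$, restricting the integral defining $\psi$ to the unit ball centered at $(M+1)y/|y|$ gives

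$$\psi(y)\ge M|y|+\log\min_{|z|=M+1}\int_{B(z,1)}e^{-F}.$$

The minimum is positive, so $\psi(y)/|y|\to\infty$. Hence, for each $R$,

$$P(y,B(0,R))\le e^{R|y|+\psi(0)-\psi(y)}\to0\qquad(|y|\to\infty).$$

Thus $P$ preserves $C_0$. So do $Q$, $S$ and $T_t=e^{-tL}$.

Suppose (1) holds on $C_0$ with $\lambda>0$, and take $0\le f\in C_0$ with $f\neq0$. Since $L$ is a bounded operator,

$$\frac d{ds}\Big[e^{-2\lambda s}T_s\Gamma(T_{t-s}f)\Big]=2e^{-2\lambda s}T_s\big[(\Gamma_2-\lambda\Gamma)(T_{t-s}f)\big]\ge0.$$

Together with (7), this gives

$$(LT_tf)^2\le2\Gamma(T_tf)\le2e^{-2\lambda t}T_t\Gamma(f)\le4e^{-2\lambda t}\|f\|_\infty^2.$$

Therefore $T_tf$ converges uniformly to some $g\in C_0$ with $Sg=g$. Since $\int g\,d\pi^Y=\int f\,d\pi^Y>0$, the function $g$ attains a positive maximum at some $y$. The measure $S(y,\cdot)$ has a positive density, so $g$ equals this maximum everywhere. This contradicts $g\in C_0$.

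Finally, suppose $\lambda>0$ and $1/N>-\lambda/2$. Since $0\le(Lf)^2\le2\Gamma(f)$, the condition $\mathrm{CD}(\lambda,N)$ implies (1) with the positive constant $\min(\lambda,\lambda+2/N)$, which we have just excluded. ∎

*Remark 1.* The proof uses (1) only on $C_0$, in which $C_c^\infty$ is dense. So for every $\pi$ and $\lambda>0$, some $f\in C_c^\infty$ violates (1) on an open set. For the target $\nu\propto e^{-\delta f}\pi^Y$, the chemical potential at $\pi$ is $\delta f$ plus a constant. The curvature hypothesis of [3] thus fails at $\pi$ for targets arbitrarily close to $\pi^Y$.

The hypothesis can also fail along an entire trajectory from the standard initial condition.

**Theorem 2** (Failure along a Gaussian flow). *Let $d=2$, $\varepsilon=1$, $\mu=\mathcal N(0,\operatorname{diag}(4,1))$ and $\nu=\mathcal N(0,I)$. The flow (4) has a global Gaussian solution. For every $t\ge0$, there is a ray along which $\Gamma_2(u_t)/\Gamma(u_t)\to0$, where the operators are those of $\pi_t$.*

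*Proof.* Write $(m_1,m_2)=(4,1)$, and seek $G_t(y)=\frac12\sum_iq_i(t)y_i^2$ up to a constant. Given $X$, the coordinates $Y_i$ are independent with laws $\mathcal N(X_i/q_i,1/q_i)$. So $Y_i$ has variance $s_i=1/q_i+m_i/q_i^2$, and (4) becomes

$$\dot q_i=1-1/s_i,\qquad q_i(0)=2.$$

The right side is strictly decreasing in $q_i$ and vanishes when $q_i^2-q_i=m_i$. Hence $q_1$ increases towards $(1+\sqrt{17})/2<3$ and $q_2$ decreases towards $(1+\sqrt5)/2>1$. Neither reaches its limit. At every time, therefore,

$$u_t=\sum_ib_i(y_i^2-s_i)+\text{const},\qquad b_i=\tfrac12(1-1/s_i),\qquad b_1>0>b_2.$$

The kernel $S$ sends $y_i$ to $r_iy_i$ plus independent centered Gaussian noise, where $r_i=m_i/(m_i+q_i)$. In particular $r_1>\frac12>r_2$. The function $y_i^2-s_i$ is an eigenfunction of $L$ with eigenvalue $w_i=1-r_i^2$.

Choose $e\ne0$ with $\sum_ib_iw_i^2e_i^2=0$. Since $w_1\ne w_2$, we have $\sum_ib_iw_ie_i^2\ne0$. At $y=Re$, it follows that $L^2u_t$ does not depend on $R$, while $|Lu_t|$ is of order $R^2$.

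Lemma 1 applies to polynomials here, because the kernels are Gaussian. If $g$ is quadratic, then $Sg$ and $\mathcal V(g)$ have degree at most two. Thus (8) gives $\Gamma_2(u_t)=O(R^2)$, whereas $\Gamma(u_t)\ge\frac12(Lu_t)^2$ is of order $R^4$. ∎

### 3.2. The curvature lower bound

Only the bracket in (8) can be negative. To control it, we use that the marginal is $\pi^Y=e^{\psi-G}$. Its log-concavity says that the potential of $Q(x,\cdot)$ is at least as convex as $\psi$, and by (6) the Hessian of $\psi$ is the covariance of the *next* step of the chain.

We recall the Brascamp–Lieb inequality (Theorem 4.1, [18]). If $e^{-\Psi}$ is a probability density with $\Psi\in C^2$ and $\nabla^2\Psi\succ0$, then every square-integrable $g\in C^1$ satisfies

$$\operatorname{Var}g\le\mathbb E\langle(\nabla^2\Psi)^{-1}\nabla g,\nabla g\rangle.$$

**Lemma 2** (Comparison of successive steps). *Let $\varepsilon=1$, and let $\pi^Y$ be $\beta$-log-concave with $\beta\ge0$. Let $f$ be bounded and measurable on $X$. Let $g\in C^1(Y)$ have at most linear growth, and suppose that $\nabla g=\theta\nabla Pf+\beta\xi$ for some $\theta\in\mathbb R$ and some continuous vector field $\xi$. Then for every $x$,*

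$$\operatorname{Var}_{Q(x,\cdot)}g\le\int\Big[\theta^2\operatorname{Var}_{P(y,\cdot)}f+\beta|\xi(y)|^2\Big]Q(x,dy). \tag{10}$$

*The same holds with $X$ and $Y$ exchanged.*

*Proof.* We may assume that the right side is finite. By (6) and Cauchy–Schwarz, every vector $w$ satisfies

$$\langle w,\nabla g\rangle^2=\big(\theta\operatorname{Cov}_P(f,\langle w,X\rangle)+\beta\langle w,\xi\rangle\big)^2\le\big(\theta^2\operatorname{Var}_Pf+\beta|\xi|^2\big)\langle(\nabla^2\psi+\beta I)w,w\rangle.$$

Hence $\langle(\nabla^2\psi+\beta I)^{-1}\nabla g,\nabla g\rangle$ is at most the integrand in (10).

The potential of $Q(x,\cdot)$ is $\psi+\frac\beta2|\cdot|^2$ plus a finite convex function. If that function is smooth, Brascamp–Lieb gives (10). Otherwise, convolve it with a symmetric, compactly supported mollifier. The mollified functions are convex, lie above the original, and converge to it pointwise. So (10) passes to the limit by dominated convergence. ∎

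The next lemma is the main estimate. Its proof bounds the same gradient term from below at one step and from above at the next, and then eliminates it.

**Lemma 3** (Three-term inequality). *Let $\pi\in\mathcal G_d(\alpha,\beta,\varepsilon)$, let $Z_0$ have any law, and let $n\ge2$. Let $f$ be bounded, measurable and not almost everywhere constant. Put $f_k(z)=\mathbb E[f(Z_n)\mid Z_k=z]$ and*

$$v_k=\mathbb E\operatorname{Var}\big(f_k(Z_k)\mid Z_{k-1}\big),\qquad 1\le k\le n.$$

*Then $0<v_1\le v_2\le\dots\le v_n$. With $p_k=v_k/v_{k+1}$ for $k<n$ and $p_n=0$,*

$$a^2p_k\le(1-p_k)(1-p_{k+1}),\qquad 1\le k<n. \tag{11}$$

*Proof.* If $Pg$ equals a constant $b$, then the Laplace transform of $(g-b)e^{-F}$ vanishes, so $g=b$ almost everywhere. The same holds for $Q$. Thus no $f_k$ is almost everywhere constant, and every $v_k$ is positive.

Fix $k<n$. Lemma 2 with $g=f_k$, $\theta=1$ and $\xi=0$, averaged over $Z_{k-1}$, gives $v_k\le v_{k+1}$. This settles the case $a=0$.

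Now let $\alpha=\beta=a>0$ and $D=\mathbb E|\nabla f_k(Z_k)|^2$. Lemma 2 with $\theta=0$ and $g$ linear shows that both kernels have covariance at most $I/a$. Hence $D\le\|f\|_\infty^2/a$ by (6).

*Lower bound on $D$.* Apply Lemma 2 to $g=f_k$ with $\xi=(1-\theta)\nabla f_k/a$, and average:

$$v_k\le\theta^2v_{k+1}+(1-\theta)^2D/a\qquad\text{for all }\theta.$$

Taking $\theta$ slightly below $1$ shows that $p_k<1$. Taking $\theta=p_k$ and dividing by $1-p_k$ gives

$$av_k\le(1-p_k)D. \tag{12}$$

*Upper bound on $D$.* Condition on $Z_k$, and put

$$m=\nabla f_k(Z_k)=\operatorname{Cov}\big(f_{k+1}(Z_{k+1}),Z_{k+1}\mid Z_k\big),\qquad g=p_{k+1}f_{k+1}+a\langle m,\cdot\rangle.$$

Under the conditional law of $Z_{k+1}$,

$$\operatorname{Var}g\ge2\operatorname{Cov}(g,f_{k+1})-\operatorname{Var}f_{k+1}=(2p_{k+1}-1)\operatorname{Var}f_{k+1}+2a|m|^2.$$

Apply Lemma 2 to $g$ with $\theta=p_{k+1}$ and $\xi=m$. If $k+1<n$, averaging gives

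$$\mathbb E\operatorname{Var}(g(Z_{k+1})\mid Z_k)\le p_{k+1}^2v_{k+2}+aD=p_{k+1}v_{k+1}+aD.$$

If $k+1=n$, then $\theta=0$ and $g$ is linear, so the final bound still holds. Comparing the two estimates yields

$$aD\le(1-p_{k+1})v_{k+1}. \tag{13}$$

Inequalities (12) and (13) give (11). ∎

It remains to optimize over the ratios allowed by (11).

**Lemma 4.** *Let $a>0$. Then $\kappa(a)$ is the maximum of $J$ over the triples in $[0,1]^3$ satisfying (11) for $k=1,2,3$, with $p_4=0$. Moreover,*

$$\frac a{\sqrt{1+a^2}}\le\Lambda(a)<\frac{1-r^2}{1+r^2}=\frac{a\sqrt{4+a^2}}{2+a^2}. \tag{14}$$

*Proof.* Condition (11) reads $p_k\le\Phi(p_{k+1})$, and $\Phi$ is decreasing. The triples in (5) are therefore admissible.

Conversely, take an admissible triple. Since $J$ is nondecreasing in $p_1$ and $p_3$, we may set $p_1=\Phi(p_2)$ and raise $p_3$ until $\Phi(p_3)=p_2$ or $p_3=\Phi(0)$. In the second case, $p_2\le\Phi(\Phi(0))=1/(2+a^2)<\frac12$. On $[0,\frac12]$,

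$$|\Phi'(p)|=\frac{a^2}{(1-p+a^2)^2}\le\frac1{4(1-p)}\le\frac12,$$

so $p(1+\Phi(p))$ is increasing there. We may thus raise $p_2$ to $\Phi(p_3)$ while keeping $p_1=\Phi(p_2)$. In both cases we reach a triple in (5) without decreasing $J$.

For the lower bound in (14), put $q=p_kp_{k+1}$ with $k\in\{1,2\}$. Multiplying (11) by $p_{k+1}$ gives

$$a^2q\le(p_{k+1}-q)(1-p_{k+1})\le\tfrac14(1-q)^2.$$

So $q\le q_*$, the root in $(0,1)$ of $(1-q)^2=4a^2q$. Since $J$ is a convex combination of $p_1p_2$ and $p_2p_3$, we get $\kappa(a)\le q_*$. Finally, $(1-q_*)/(1+q_*)=a/\sqrt{1+a^2}$.

For the upper bound, note that $r<\Phi(0)$ and $\Phi'(r)=-r$. At $p=r$, the function maximized in (5) equals $r^2$, and its logarithmic derivative is

$$\frac{r^2-1}{1+r}-1+\frac1r=\frac{(1-r)^2}r=a^2>0.$$

Hence $\kappa(a)>r^2$. The last equality in (14) follows from $r+1/r=2+a^2$. ∎

**Theorem 3** (Curvature of log-concave couplings). *Let $\pi\in\mathcal G_d(\alpha,\beta,\varepsilon)$ and $a=\varepsilon\sqrt{\alpha\beta}$. For every bounded continuous $f$, at every point,*

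$$\mathcal V(Sf)\le\kappa(a)\,S\mathcal V(f), \tag{15}$$

$$\Gamma_2(f)\ge\Lambda(a)\Big[\Gamma(f)-\tfrac12(Lf)^2\Big]+\tfrac14(L^2f)^2. \tag{16}$$

*In particular, every Gibbs coupling with log-concave marginals has $K(\pi)=0$.*

*Proof.* Assume that $f$ is not constant, and apply Lemma 3 with $n=4$ and $Z_0=y$. Since $f_2=Sf$, orthogonality of martingale increments gives

$$\mathcal V(Sf)(y)=v_1+v_2,\qquad S\mathcal V(f)(y)=v_3+v_4.$$

The ratio of these quantities is $J(p_1,p_2,p_3)$. It is at most $1$ because the $v_k$ are nondecreasing, and at most $\kappa=\kappa(a)$ when $a>0$ by Lemma 4. This proves (15).

Substituting (15) into (8) gives

$$4\Gamma_2(f)-(L^2f)^2\ge2\mathcal V(Lf)+\frac{1-\kappa}\kappa\mathcal V(Sf).$$

For $a=0$ this implies (16). For $a>0$, the identity $f=Lf+Sf$ and Cauchy–Schwarz give

$$\mathcal V(f)\le\Big(\frac12+\frac\kappa{1-\kappa}\Big)\Big(2\mathcal V(Lf)+\frac{1-\kappa}\kappa\mathcal V(Sf)\Big).$$

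The first factor is $1/(2\Lambda(a))$, and $\frac12\mathcal V(f)=\Gamma(f)-\frac12(Lf)^2$. This proves (16).

The right side of (16) is nonnegative, so $K(\pi)\ge0$. Theorem 1 gives the reverse inequality. ∎

*Remark 2.* Negative dimension suffices for the argument of [3]. The proof of Theorem 3 there uses the curvature hypothesis only after integration against $\pi^Y$. Since $\int\Gamma_2(f)\,d\pi^Y=\int(Lf)^2d\pi^Y$, integrating (2) with $\lambda>0$ and $N=-2/\lambda$ gives

$$\int\Gamma_2(f)\,d\pi^Y\ge\frac{2\lambda}{2+\lambda}\int\Gamma(f)\,d\pi^Y.$$

The hypothesis on the chemical potential can therefore be weakened to this form of (2), with LSI constant $2\lambda/(2+\lambda)$. The third-moment hypothesis is unchanged.

### 3.3. Extremal couplings

In a Gaussian coupling, the conditional variances are the same at every point. We now construct couplings that are only locally Gaussian. A strong drift carries the chain through four distant regions, and the conditional variance can be prescribed separately in each.

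**Lemma 5** (Prescribing four steps). *Let $d=1$, $\varepsilon=1$ and $\sigma_1,\dots,\sigma_4>0$. Put*

$$A=\min\Big(\frac1{\sigma_1}-\sigma_2,\ \frac1{\sigma_3}-\sigma_4\Big),\qquad B=\min\Big(\frac1{\sigma_2}-\sigma_3,\ \frac1{\sigma_4}\Big),\qquad j=J(\sigma_1\sigma_2,\sigma_2\sigma_3,\sigma_3\sigma_4).$$

*Suppose $0<\eta<\max(A,B)$. There are smooth Gibbs couplings $\pi_R\propto e^{xy-F_R(x)-G_R(y)}$, defined for all large $R$, with the following properties.*

1. *Their marginals $e^{-U_R}$ and $e^{-W_R}$ satisfy $U_R''\ge A-\eta$ and $W_R''\ge B-\eta$. Also, $G_R''\ge\min(1/\sigma_2,1/\sigma_4)$.*
2. *If every $\pi_R$ satisfies $\mathrm{CD}(\lambda,N)$, then $1/N\le-\lambda/2$ and $\lambda\le(1-j)/(1+j)$.*

*Proof. Step 1: the conditional modes.* Choose $\delta\in(0,1)$ so small that

$$\delta<\min_k\sigma_k,\qquad \delta<\eta/2,\qquad 1/\delta-\max_k\sigma_k\ge\max(A,B).$$

For $0\le k\le4$, put $z_k=\delta^k$, and choose disjoint closed intervals $I_k$ of equal length centered at $z_k$. For $0\le k\le3$, choose a smooth $\chi_k$ supported in the interior of $I_k$ such that

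$$\chi_k(z_k)=0,\qquad \chi_k'(z_k)=\sigma_{k+1}-\delta,\qquad -\delta/2\le\chi_k'\le\sigma_{k+1}-\delta.$$

For instance, take $\chi_k'$ even about $z_k$ with integral zero, consisting of a narrow spike and two shallow negative wings. Define

$$M_X(z)=\delta z+\chi_0(z)+\chi_2(z),\qquad M_Y(z)=\delta z+\chi_1(z)+\chi_3(z).$$

Both maps are increasing diffeomorphisms of $\mathbb R$. For $k\le3$, both send $z_k$ to $z_{k+1}$ and $I_k$ into $I_{k+1}$. Checking each $I_k$ and the complement of their union separately, we find that for all $z$,

$$\frac1{M_X'(z)}-M_Y'(M_X(z))\ge A,\qquad \frac1{M_Y'(z)}-M_X'(M_Y(z))\ge B-\delta. \tag{17}$$

*Step 2: the marginals.* Let $F'=M_X^{-1}$ and $G'=M_Y^{-1}$ be the inverse maps. Put $F_R(x)=R^2F(x/R)$ and $G_R(y)=R^2G(y/R)$. The bound on $G_R''$ follows from $M_Y'\le\max(\sigma_2,\sigma_4)$.

The kernel $P_R(y,dx)\propto e^{xy-F_R(x)}dx$ has mode $x_*=RM_X(y/R)$. Under it, $X-x_*$ has density proportional to

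$$s\mapsto\exp\Big(-\int_0^s(s-s')\,F''\big(M_X(y/R)+s'/R\big)\,ds'\Big).$$

The function $F''$ is uniformly continuous and lies between two positive constants. By dominated convergence, this law differs from $\mathcal N(0,M_X'(y/R))$ by $o(1)$ as $R\to\infty$, both in total variation and in variance, uniformly in $y$. The same holds for $Q_R$ with $M_Y$.

By (6), it follows that

$$U_R''(x)=F''(x/R)-M_Y'(x/R)+o(1),\qquad W_R''(y)=G''(y/R)-M_X'(y/R)+o(1),$$

uniformly in $x$ and $y$. Now (17) gives the bounds in property 1 for large $R$. At least one of the two marginal bounds is positive, so $e^{xy-F_R-G_R}$ is integrable and can be normalized.

*Step 3: the test functions.* Start the chain at $Z_0=Rz_0$. By Step 2 and a first-order expansion of $M_X,M_Y$ at the points $z_k$, the vector $(Z_k-Rz_k)_{k\le4}$ converges in law to the Gaussian chain

$$\zeta_0=0,\qquad \zeta_k=\sigma_k\zeta_{k-1}+\sqrt{\sigma_k}\,\gamma_k,$$

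where the $\gamma_k$ are independent standard normal variables. The contribution of $\gamma_k$ to $\operatorname{Var}\zeta_4$ is $v_k=\sigma_k\prod_{i>k}\sigma_i^2$, so $v_k/v_{k+1}=\sigma_k\sigma_{k+1}$. Consequently,

$$\operatorname{corr}(\zeta_2,\zeta_4)^2=\frac{v_1+v_2}{v_1+v_2+v_3+v_4}=\frac j{1+j}.$$

For $g_2,g_4\in C_c(\mathbb R)$, apply $\mathrm{CD}(\lambda,N)$ at the point $Rz_0$ to

$$f_R(y)=g_2(y-Rz_2)+g_4(y-Rz_4).$$

The points $z_0,z_2,z_4$ are distinct. Thus $f_R(Z_0)=0$ for large $R$, and $(f_R(Z_2),f_R(Z_4))$ converges in law to $(g_2(\zeta_2),g_4(\zeta_4))$. These variables are uniformly bounded, so (7) and (9) give

$$\tfrac14\mathbb E\big(g_4(\zeta_4)-2g_2(\zeta_2)\big)^2-\tfrac12\operatorname{Var}g_2(\zeta_2)\ge\tfrac\lambda2\mathbb E\big[g_2(\zeta_2)^2\big]+\tfrac1N\big(\mathbb Eg_2(\zeta_2)\big)^2.$$

By density, this holds whenever $g_2(\zeta_2)$ and $g_4(\zeta_4)$ are square-integrable.

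The choice $g_2=1$, $g_4=2$ gives $0\ge\lambda/2+1/N$. The choice $g_2(\zeta_2)=\zeta_2$, $g_4(\zeta_4)=2\mathbb E[\zeta_2\mid\zeta_4]$ gives $\frac1{1+j}-\frac12\ge\frac\lambda2$. This is property 2. ∎

**Theorem 4** (The exact curvature-dimension region). *Fix $d\ge1$, $\varepsilon>0$ and $\alpha,\beta\ge0$. Every coupling in $\mathcal G_d(\alpha,\beta,\varepsilon)$ satisfies $\mathrm{CD}(\lambda,N)$ if and only if*

$$\lambda\le\Lambda\big(\varepsilon\sqrt{\alpha\beta}\big)\qquad\text{and}\qquad\frac1N\le-\frac\lambda2. \tag{18}$$

*Proof.* Under (18), Theorem 3 gives

$$\Gamma_2(f)\ge\frac{\Lambda(a)}2\mathcal V(f)\ge\frac\lambda2\mathcal V(f)+\Big(\frac\lambda2+\frac1N\Big)(Lf)^2=\lambda\Gamma(f)+\frac1N(Lf)^2.$$

For necessity, first let $d=1$ and $a>0$. Take a maximizer $p_3>0$ in (5), and put $p_2=\Phi(p_3)$ and $p_1=\Phi(p_2)$. Define

$$\sigma_k=\frac{1-p_k}a\quad(k=1,2,3),\qquad \sigma_4=\frac{ap_3}{1-p_3}.$$

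For $k\le3$, we then have $\sigma_k\sigma_{k+1}=p_k$ and $1/\sigma_k-\sigma_{k+1}=a$. Also $1/\sigma_4\ge a$, because $p_3\le\Phi(0)$.

Multiply every $\sigma_k$ by $\theta\in(0,1)$. This makes $A$ and $B$ strictly larger than $a$. For small $\eta$, the couplings of Lemma 5 therefore lie in $\mathcal G_1(a,a,1)$. As $\theta\to1$ we have $j\to\kappa(a)$, so property 2 gives (18).

For $d>1$, take the product of these couplings with a fixed element of $\mathcal G_{d-1}(a,a,1)$, and test with functions of the first coordinate.

For $a=0$, the class contains $\mathcal G_d(\alpha+\eta,\beta+\eta,\varepsilon)$ for every $\eta>0$. The corresponding parameter $a_\eta>0$ tends to zero with $\eta$, and $\Lambda(a_\eta)\to0$ by (14). ∎

*Remark 3.* The Gaussian pair that saturates both convexity bounds is not extremal. Its coupling is proportional to $\exp(\langle x,y\rangle-\frac q2|x|^2-\frac q2|y|^2)$ with $q-1/q=a$, and $q^{-2}=r$. Given $Z_0$, each coordinate pair of $(Z_2,Z_4)$ has squared correlation $r^2/(1+r^2)$. The maximal correlation of a Gaussian pair is attained by linear functions [19], so (15) holds with $r^2$ in place of $\kappa(a)$. This pair therefore satisfies (16) with the strictly larger constant on the right of (14). For $a=1$, the maximum in (5) is at $p=\frac12$, and $\Lambda(1)=19/26\approx0.731$, against the Gaussian value $\sqrt5/3\approx0.745$.

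Theorem 3 applies to $\pi_*$ whenever $\mu$ and $\nu$ are log-concave. Along the flow, it requires log-concavity of the *current* marginal $\pi_t^Y$. Log-concavity of the target cannot replace this.

**Corollary 1** (Nearly minimal curvature at the start of the flow). *For every $\lambda>-1$, there are smooth, strongly log-concave densities $\mu,\nu$ on $\mathbb R$ such that, for $\varepsilon=1$, the initial coupling in (4) violates $\mathrm{CD}(\lambda,\infty)$, while $K(\pi_*)=0$.*

*Proof.* Apply Lemma 5 with $\sigma=(1,\frac12,M,\frac1{2M})$, where $M\ge1$. Then $A=1/(2M)$ and $j=M/4$. Take $\eta<A$, and choose $M$ so large that $(4-M)/(4+M)<\lambda$. By property 2, some $\pi_R$ violates $\mathrm{CD}(\lambda,\infty)$.

Set $\mu=\pi_R^X$ and $\nu\propto e^{y^2/2-G_R(y)}$. Both are strongly log-concave, since $U_R''\ge A-\eta$ and $G_R''\ge2$. The coupling $\pi_0$ has left marginal $\mu$ and conditional density proportional to $e^{xy-G_R(y)}$, so $\pi_0=\pi_R$. Theorem 3 gives $K(\pi_*)=0$. ∎

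*Remark 4.* The choice $\sigma=(M,\frac12,1,\frac12)$ has $B=1$ and $j\to\infty$ as $M\to\infty$. It gives couplings with a strongly log-concave right marginal and curvature tending to $-1$. So log-concavity of either marginal alone gives no improvement on the universal bound.

## 4. Applications

Lemma 3 holds for any number of steps and any initial law. We illustrate this with a deterministic start and a stationary start.

*Example 1 (Correlations in the Gibbs sampler).* Suppose both marginals are log-concave and $Z_0$ is deterministic. Since the $v_k$ are nondecreasing,

$$\operatorname{Var}\mathbb E[f(Z_n)\mid Z_k]=v_1+\dots+v_k\le\frac kn\operatorname{Var}f(Z_n).$$

Thus the maximal correlation of $Z_k$ and $Z_n$ is at most $\sqrt{k/n}$, from every starting point and in every dimension. This is the bound of Dembo, Kagan and Shepp for partial sums of i.i.d. variables [20]. It applies, for instance, to the proximal sampler [21] for a positive log-concave density $\nu$. There the left marginal is $\nu*\mathcal N(0,\varepsilon I)$, which is again log-concave.

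*Example 2 (The Poincaré constant).* Let $C(\pi)$ be the norm of $S$ on the mean-zero subspace of $L^2(\pi^Y)$, as in Lemma 1 of [3]. For $\pi\in\mathcal G_d(\alpha,\beta,\varepsilon)$ with $a>0$,

$$1-C(\pi)\ge1-r=\frac a2\Big(\sqrt{4+a^2}-a\Big). \tag{19}$$

To see this, let $f\ne0$ be bounded with mean zero, and let $m$ be its spectral measure for $S$ on $[0,1]$. Positivity of $\pi$ forces $S$-invariant functions to be constant, so $m$ has no atom at $1$. With $Z_0\sim\pi^Y$ and $n$ even, we have $\mathbb E[f_k(Z_k)^2]=\langle f,S^{n-k}f\rangle_{\pi^Y}$. Hence

$$v_k=\int s^{n-k}(1-s)\,m(ds).$$

As $n\to\infty$, both $p_1$ and $p_2$ tend to the largest point $s_*$ of the support of $m$. Inequality (11) gives $a^2s_*\le(1-s_*)^2$, so $s_*\le r$. Density of bounded functions proves (19). The Gaussian pair of Remark 3 attains equality on linear functions, so it is extremal for the spectral gap although it is not extremal for the curvature.

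## 5. Discussion

For the quadratic cost, these results answer the question in [3] about the curvature condition, in its form for arbitrary test functions. Log-concavity of the two marginals of a coupling gives curvature exactly zero, and no assumption on positive marginal densities gives more. Strong log-concavity yields a positive constant only after the term $\frac12(Lf)^2$ is removed from $\Gamma(f)$, and Theorem 4 identifies that constant.

This also explains why the obstruction is absent from the zero-temperature theory. For a fixed smooth function at a fixed point, $\Gamma(f)$ is formally of order $\varepsilon$, while $(Lf)^2$ is of order $\varepsilon^2$. At fixed $\varepsilon$, however, the drift of one step far in the tails can greatly exceed its fluctuations. The term $(Lf)^2$ then dominates $\Gamma(f)$.

Three matters are not settled here. First, we have not removed the third-moment hypothesis of [3]. Second, Theorem 1 depends on the cost and on unbounded support. For $c=0$, for example, (8) gives $\mathrm{CD}(\frac12,\infty)$, and the best constants on compact convex supports remain to be found. Third, Corollary 1 concerns the two ends of the flow, and we do not know whether $K(\pi_t)\to0$ for all log-concave data.
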